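# A Short Proof of the Error Formula for Turbo and Low-Density Parity-Check Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iterative decoders only approximate the posterior means of the bits. Ikeda, Tanaka, and Amari found the principal term of the error by a perturbation analysis of a submanifold of distributions with equal marginals. In this paper, their formula is proved in two elementary steps. The mean value theorem determines the messages to first order, and one subtraction of Taylor expansions then gives the error to second order. No implicit function, curvature calculation, or loop series is needed. The proof applies to every equilibrium and gives a third-order remainder that is uniform in the channel output and in the interactions. The vanishing of the principal term for codes without cycles of length four follows in a few more lines.**

***Index Terms*— belief propagation, decoding error, low-density parity-check (LDPC) codes, perturbation analysis, turbo codes.**

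## I. Introduction

Turbo codes [1] and low-density parity-check (LDPC) codes [2] are decoded by exchanging messages among simple component decoders. Both procedures are forms of belief propagation on a graph with cycles [3]. Their outputs therefore differ from the exact posterior means required for maximization of the posterior marginals (MPM). Ikeda, Tanaka, and Amari [4] studied this difference with information geometry, following their conference papers [5], [6]. Their main result [4, Theorem 6] is

$$\eta_{MPM}\simeq\eta(\theta^*)+\frac12\sum_{r\ne s}B_{rs}\eta(\theta^*).\tag{1}$$

Here $\eta(\theta^*)$ is the decoder output, the $B_{rs}$ are differential operators, and $\simeq$ means equality through second order in the strength of the interactions [4, Sec. VII-B]. They deduce that the sum vanishes for LDPC codes without cycles of length four [4, Theorem 7].

Several exact expansions around an equilibrium have appeared since then. One is the loop series of Chertkov and Chernyak [7]. Sudderth, Wainwright, and Willsky [8] rederived it by multiplying out a product of ratios of beliefs, and Mori [9] treated general alphabets. Opper, Paquet, and Winther [10], [11] used a product of the same kind to correct expectation propagation. Another is the cluster-cumulant expansion of Welling, Gelfand, and Ihler [12], recently developed for tensor networks in [13]. These expansions contain all orders, but further estimates are needed to extract (1) from them.

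In this article, we prove (1) directly, with a bound on the remainder. At an equilibrium, each component decoder defines a step in parameter space that leaves the means unchanged, and the sum of the steps leads to the true posterior. The decoding error thus has the form $F(\sum_r d_r)-\sum_r F(d_r)$. To second order, such a difference consists of cross terms only, and these are the terms of (1). The proof uses no result from the works above.

Section II defines the decoder and the operators $B_{rs}$. Section III proves the error formula, and section IV applies it to LDPC codes. Section V compares the proof with earlier arguments. The Appendix evaluates the correction for parity checks.

## II. Formulation of Iterative Decoding

### A. Posterior Distribution

Let $x\in\{-1,+1\}^N$ and $\alpha\in\mathbb R^N$, and let $c_1,\dots,c_K$ be arbitrary real functions of $x$ with $|c_r|\le1$. For $\theta\in\mathbb R^N$ and $v\in\mathbb R^K$, put

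$$p(x;\theta,v)\propto\exp\Big((\alpha+\theta)\cdot x+\sum_{r=1}^K v_rc_r(x)\Big).$$

Write $E$ for expectation under this distribution. The means and the half log-odds of the bits are

$$\eta(\theta,v)=E[x],\qquad \lambda_i(\theta,v)=\tanh^{-1}\eta_i=\frac12\ln\frac{\Pr(x_i=+1)}{\Pr(x_i=-1)}.$$

When $v=0$, the bits are independent and $\lambda(\theta,0)=\alpha+\theta$.

Let $e_r$ be the $r$th unit vector of $\mathbb R^K$ and let $\mathbf 1=\sum_re_r$. The posterior distribution is $p(x;0,\epsilon\mathbf 1)$, where $\epsilon>0$ is the strength of the interactions. Exact soft decoding returns

$$\eta_{MPM}=\eta(0,\epsilon\mathbf 1).$$

Every posterior considered in [4] has this form, since a common scale can be moved from the interactions into $\epsilon$. For a turbo code, $K=2$ and $\epsilon c_r$ is, up to an additive constant, the log-likelihood of the $r$th parity sequence. For an LDPC code, $c_r=\tilde y_r\prod_{j\in\mathcal L_r}x_j$, where $\mathcal L_r$ is the set of bits in check $r$ and $\tilde y_r=\pm1$ is its syndrome bit.

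Derivatives of expectations are covariances:

$$\partial_{\theta_j}E[f]=E[fx_j]-E[f]E[x_j],\qquad \partial_{v_r}E[f]=E[fc_r]-E[f]E[c_r].\tag{2}$$

The same holds for expectations conditioned on a bit. By iterating (2), if $|f|\le1$, then every partial derivative of such an expectation is bounded on all of $\mathbb R^{N+K}$ by a number depending only on its order. All constants in $O(\cdot)$ below depend only on $N$ and $K$.

### B. Equilibrium of the Decoder

Component decoder $r$ receives the sum $\zeta_r=\sum_{s\ne r}\xi_s$ of the other messages. It replaces its own message $\xi_r\in\mathbb R^N$ by the change that its interaction makes in the half log-odds, $\lambda(\zeta_r,\epsilon e_r)-\lambda(\zeta_r,0)$. Turbo decoding makes these updates in turn, and LDPC decoding makes them in parallel. In either case, an equilibrium is a solution of

$$\theta^*=\sum_r\xi_r,\tag{3}$$

$$\xi_r=\lambda(\theta^*-\xi_r,\epsilon e_r)-\lambda(\theta^*-\xi_r,0),\qquad r=1,\dots,K.\tag{4}$$

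Since $\lambda(\theta,0)=\alpha+\theta$, equation (4) is equivalent to

$$\eta(\theta^*-\xi_r,\epsilon e_r)=\eta(\theta^*,0).\tag{5}$$

Equations (3) and (5) are the $e$-condition and the $m$-condition of [4]. We fix any equilibrium and put $z=(\theta^*,0)$. The decoder output is $\eta(\theta^*)=\eta(z)$.

### C. Definition of $B_{rs}$

Differentiating the two expressions for $\lambda_i$ gives

$$\gamma_{ir}(\theta,v):=\frac{\partial\lambda_i}{\partial v_r}=\frac1{1-\eta_i^2}\frac{\partial\eta_i}{\partial v_r}=\frac{E[c_r\mid x_i=+1]-E[c_r\mid x_i=-1]}2.\tag{6}$$

Hence $|\gamma_{ir}|\le1$, and $\gamma_{ir}$ has bounded derivatives. As in [4], let

$$\tilde g_{ir}=\gamma_{ir}(z),\qquad B_r=\frac{\partial}{\partial v_r}-\sum_i\tilde g_{ir}\frac{\partial}{\partial\theta_i},\qquad B_{rs}=B_rB_s.$$

The coefficients are constants, so $B_r$ is the derivative along the fixed vector $b_r=(-\tilde g_r,e_r)$, where $\tilde g_r=(\tilde g_{ir})_i$. If $Q$ denotes the second derivative of $\eta$ at $z$, viewed as a symmetric bilinear map, then

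$$B_{rs}\eta(\theta^*)=Q[b_r,b_s].\tag{7}$$

## III. Proof of the Error Formula

### A. Analysis of the Messages

Apply the mean value theorem to the $i$th component of (4). For some $t\in(0,\epsilon)$,

$$\xi_{ri}=\epsilon\,\gamma_{ir}(\theta^*-\xi_r,te_r).$$

It follows that $|\xi_{ri}|\le\epsilon$ for every $i$. The argument of $\gamma_{ir}$ is therefore within $O(\epsilon)$ of $z$, and the same equation gives $\xi_{ri}=\epsilon\tilde g_{ir}+O(\epsilon^2)$. Thus the step $d_r=(-\xi_r,\epsilon e_r)$ satisfies

$$d_r=O(\epsilon),\qquad d_r=\epsilon b_r+O(\epsilon^2).\tag{8}$$

### B. Analysis of the Error

Let $F(d)=\eta(z+d)-\eta(z)$. By (5), $F(d_r)=0$ for every $r$. By (3), $z+\sum_rd_r=(0,\epsilon\mathbf 1)$. Therefore

$$\eta_{MPM}-\eta(\theta^*)=F\Big(\sum_rd_r\Big)-\sum_rF(d_r).\tag{9}$$

Insert Taylor's formula $F(d)=\eta'(z)d+\frac12Q[d,d]+O(\|d\|^3)$. The linear terms cancel, and so do the terms $Q[d_r,d_r]$. What remains is

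$$\eta_{MPM}-\eta(\theta^*)=\frac12\sum_{r\ne s}Q[d_r,d_s]+O(\epsilon^3).\tag{10}$$

By (8), $Q[d_r,d_s]=\epsilon^2Q[b_r,b_s]+O(\epsilon^3)$. In view of (7), this completes the proof of the following theorem.

***Theorem 1:*** There is a constant $C$, depending only on $N$ and $K$, such that for all $\alpha$, all $c_r$ with $|c_r|\le1$, all $\epsilon>0$, and every equilibrium,

$$\Big\|\eta_{MPM}-\eta(\theta^*)-\frac{\epsilon^2}2\sum_{r\ne s}B_{rs}\eta(\theta^*)\Big\|\le C\epsilon^3.$$

### C. Remarks on Theorem 1

In [4], the factor $\epsilon$ is absorbed into the interactions, so that the posterior lies at $v=\mathbf 1$. This multiplies each $B_r$ by $\epsilon$. Theorem 1 is therefore exactly (1), with the two sides differing by at most $C\max_{r,x}|c_r(x)|^3$ in the notation of [4], where $1\le r\le K$. The equilibrium need not be unique or stable, or depend continuously on $\epsilon$.

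The order of the remainder cannot be improved. Take $N=4$, $\alpha=0$, and

$$c_1=x_1x_2,\qquad c_2=x_2x_3,\qquad c_3=x_1x_3x_4.$$

Zero messages form an equilibrium with output $0$, and the correction vanishes by Theorem 2 below. Multiplying out the posterior, which is proportional to $\prod_r(1+c_r\tanh\epsilon)$, shows that the exact mean of $x_4$ is $\tanh^3\epsilon$. This tends to $1$ for large $\epsilon$, so the example also shows that (1) has to be read as a statement about weak interactions.

## IV. Principal Term for LDPC Codes

### A. Expression as a Third Moment

From here on, $E_0$ is expectation at $z$, and $\eta_j$ means $\eta_j(z)$. The variables $u_j=x_j-\eta_j$ are independent and centered under $E_0$. Suppose that $c_r$ depends only on the bits in $\mathcal L_r$, and write it as a multilinear polynomial:

$$c_r=\sum_{A\subseteq\mathcal L_r}\hat c_r(A)\,u_A,\qquad u_A=\prod_{j\in A}u_j.$$

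Since $E_0[u_A\mid x_j]=0$ unless $A\subseteq\{j\}$, equation (6) shows that $\tilde g_{jr}$ is the coefficient of $u_j$. So, up to an additive constant, $c_r-\tilde g_r\cdot x$ equals

$$h_r=\sum_{A\subseteq\mathcal L_r,\ |A|\ge2}\hat c_r(A)\,u_A.$$

Consequently,

$$\eta_i(z+tb_r+t'b_s)-\eta_i=\frac{E_0[u_i\,e^{th_r+t'h_s}]}{E_0[e^{th_r+t'h_s}]}.$$

As power series in $(t,t')$, the numerator has no constant term, and the denominator is $1$ plus terms of degree at least two. The coefficient of $tt'$ is therefore

$$B_{rs}\eta_i=E_0[u_ih_rh_s].\tag{11}$$

### B. Codes Without Cycles of Length Four

Expand (11) into terms $E_0[u_iu_Au_{A'}]$, with $A\subseteq\mathcal L_r$, $A'\subseteq\mathcal L_s$, and $|A|,|A'|\ge2$. A term vanishes if some $u_j$ occurs in it exactly once. In a nonzero term, $A$ and $A'$ thus agree outside $i$, so one contains the other. The smaller set has at least two elements and lies in $\mathcal L_r\cap\mathcal L_s$. Hence $B_{rs}\eta=0$ whenever $|\mathcal L_r\cap\mathcal L_s|\le1$.

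Two checks share two bits precisely when the corresponding two columns of the parity-check matrix share two ones. We obtain [4, Theorem 7] in the following form.

***Theorem 2:*** Suppose that any two columns of the parity-check matrix have a $1$ in at most one common row. Then $B_{rs}\eta(\theta^*)=0$ for all $r\ne s$, and every equilibrium satisfies $\|\eta_{MPM}-\eta(\theta^*)\|\le C\epsilon^3$.

## V. Discussion and Conclusion

We have obtained the error formula from the mean value theorem and Taylor's formula. Several of the underlying ideas are due to others.

- The family $p(x;\theta,v)$ and the use of a second-order expansion at the equilibrium come from [4]–[6].
- The identity $z+\sum_rd_r=(0,\epsilon\mathbf 1)$ is the coordinate form of part of [4, Theorem 3], and of the reparameterization property in [14].
- Tanaka, Ikeda, and Amari [6] attribute the principal term to the $m$-curvature of the log-linear family through $z$ and the points $z+d_r$. This is the geometric meaning of (10).
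- The subtraction in (9) is the lowest level of the inclusion–exclusion that [12] applies to log-partition functions.
- The centered monomials of section IV are used for the loop series in [8].

The contribution here is the short, complete argument of section III.

The derivation in [4] holds the means fixed and solves for the parameters. It introduces an implicit function $\theta(v)$ and computes its first and second derivatives from the Fisher information and the skewness tensor. It evaluates the expansion at each $e_r$ and at $\mathbf 1$, locates an auxiliary distribution, and expands again to convert a difference of parameters into a difference of means. The remainders are not estimated. In (9), the means are compared at points that the decoder already supplies. Nothing has to be solved for or converted back, and the messages are needed only to first order, because their second-order parts cancel with the linear terms.

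One can also reach (1) from the product expansions of [8], [10], [11]. These write the posterior, up to normalization, as $p(x;z)\prod_r(1+U_r)$, with $U_r=p(x;z+d_r)/p(x;z)-1$. That route still needs the message estimate (8). One must then multiply out the product, remove its linear terms, control the normalizing denominator, expand each $U_r$, and identify the resulting moments with $B_{rs}\eta$ through (11). The single subtraction (9) replaces these steps. In particular, Theorem 1 does not use (11).

The exact expansions [7]–[13] carry higher-order information that this proof does not give. Like (1) itself, Theorem 1 makes no claim of accuracy for hard parity constraints or for codelengths tending to infinity.

## Appendix: Closed Form of the Correction for Parity Checks

This appendix is not needed for either theorem. Let $c_r=\tilde y_r\prod_{j\in\mathcal L_r}x_j$, fix $i$ and $r\ne s$, and put

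$$\bar c_r=E_0[c_r],\qquad S=(\mathcal L_r\cap\mathcal L_s)\setminus\{i\},\qquad a_j=\frac{1-\eta_j^2}{\eta_j^2},\qquad W=\bar c_r\bar c_s\frac{1-\eta_i^2}{\eta_i}.$$

Then $\hat c_r(A)=\bar c_r/\prod_{j\in A}\eta_j$ for $A\subseteq\mathcal L_r$. In the terms below, every denominator cancels against $\bar c_r\bar c_s$, so the formulas extend as polynomials to $\eta_j=0$.

A nonzero term of (11) has $i\in A\cup A'$ and $A\setminus\{i\}=A'\setminus\{i\}=D$ for some $D\subseteq S$. We use $E_0[u_j^2]=1-\eta_j^2$ and $E_0[u_i^3]=-2\eta_i(1-\eta_i^2)$.

- If $i$ lies in exactly one of $A,A'$, then $|D|\ge2$ and the term is $W\prod_{j\in D}a_j$.
- If $i$ lies in both, then $|D|\ge1$ and the term is $-2W\prod_{j\in D}a_j$.

When $i\in\mathcal L_r\cap\mathcal L_s$, the first kind occurs twice for each $D$, and all terms with $|D|\ge2$ cancel. Hence

$$B_{rs}\eta_i=\begin{cases}-2W\sum_{j\in S}a_j,& i\text{ in both of }\mathcal L_r,\mathcal L_s,\\[4pt] W\Big(\prod_{j\in S}(1+a_j)-1-\sum_{j\in S}a_j\Big),& i\text{ in exactly one},\\[4pt] 0,& i\text{ in neither}.\end{cases}\tag{12}$$

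These are the negatives of the expressions printed in [4, (25), (26), and Appendix IV]. The sign in (12) is the one that agrees with the definition of $B_{rs}$ in [4, Sec. VII-B] and with (1). As a check, take $\alpha=0$, $c_1=x_1x_2$, and $c_2=x_1x_2x_3$, with zero messages. The exact mean of $x_3$ is $\tanh^2\epsilon$, and (12) gives $B_{12}\eta_3=\prod_{j=1}^3(1-\eta_j^2)=+1$.
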